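# Predictive recursion without identifiability: Selection of the least informative mixing distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a mixture model is not identifiable, many mixing distributions minimize the Kullback-Leibler divergence from the true density. We ask which of them Predictive Recursion (PR) chooses. For smooth kernels on a compact parameter space and weights of order $n^{-\gamma}$, $\gamma<1/2$, we prove that the estimate converges almost surely to the set of minimizers with the smallest $\chi^2$-information between the latent parameter and the observation. This set does not depend on the initial guess, and the model may be mis-specified. The minimal information also gives the exact constant in the cumulative risk of PR.

For finite sample spaces and a minimizer of full support, selection occurs precisely when $\gamma\le1/2$. In particular, PR can start at the true continuous mixing distribution and converge to a discrete one.

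**AMS 2000 subject classifications:** Primary 62G20; secondary 62G05, 62L20.

**Keywords and phrases:** Chi-square information, implicit regularization, Kullback-Leibler projection, mixture models, stochastic approximation.

## 1. Introduction

In many mixture models, including binomial, latent class and location-scale mixtures, no amount of data can determine the mixing distribution. An algorithm that reports one must therefore make a choice. Suppose that $X_1,X_2,\ldots$ are independent with density $m$ on $(\mathcal X,\nu)$, and that $m$ is modeled as

$$m_\Phi(x)=\int_\Theta p(x|\theta)\,d\Phi(\theta),\qquad \Phi\in\mathbb F,$$

where $\mathbb F$ is the set of all probability measures on $\Theta$. We study the choice made by the Predictive Recursion (PR) algorithm of Newton [9].

**Algorithm PR.** Given $F_0\in\mathbb F$ and weights $w_n\in(0,1)$, set $m_n=m_{F_n}$ and

$$dF_n(\theta)=\Big\{1-w_n+w_n\frac{p(X_n|\theta)}{m_{n-1}(X_n)}\Big\}\,dF_{n-1}(\theta),\qquad n\ge1. \tag{1.1}$$

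Tokdar, Martin and Ghosh [14] proved consistency of PR in well-specified models. Martin and Tokdar [8] (henceforth, MT) showed that, in general, $m_n$ converges to the mixture $m_*$ that minimizes the Kullback-Leibler (KL) divergence $K(m,m_\Phi)$, and they bounded the rate. Later, Martin [7] improved the rate for finite $\Theta$, and Dixit and Martin [3] weakened the conditions on the kernel. These papers take $\sum_nw_n^2<\infty$ and obtain convergence of $F_n$ by assuming identifiability. Fortini and Petrone [4] study the limit of $F_n$ in a different setting, where PR itself generates the data.

MT point out, in their Remark 3.2, that the set $\mathbb F_*$ of KL minimizers may be large. Their simulations also favor weights $w_n\asymp n^{-\gamma}$ with $\gamma$ near $1/2$, where square summability ends. Together these observations raise a question: *does PR prefer some elements of $\mathbb F_*$ to others, and does the answer depend on the weights?*

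In this paper we show that the preference is described by

$$I(\Phi)=\int h\,d\Phi,\qquad h(\theta)=\int\Big\{\frac{p(x|\theta)}{m_*(x)}-1\Big\}^2m(x)\,d\nu(x). \tag{1.2}$$

If $m_\Phi=m$, then $I(\Phi)$ is the $\chi^2$ divergence between the joint law of $(\theta,X)$ and the product of its marginals. Let $I_*$ be the minimum of $I$ over $\mathbb F_*$. In Section 4 we prove that, for $\gamma<1/2$, almost surely

$$I(F_n)\to I_*\qquad\text{and}\qquad\frac{\sum_{i=1}^nw_i\{K(m,m_{i-1})-K(m,m_*)\}}{\sum_{i=1}^nw_i^2}\to\frac{I_*}{4}.$$

Section 5 shows that the range of $\gamma$ is sharp. As an illustration, take a Binomial$(2,\theta)$ kernel, and let both $F_0$ and the true mixing distribution be uniform on $[\frac12-c,\frac12+c]$, $c<\frac12$. If $\gamma\le1/2$, then $F_n$ converges to equal point masses at $\frac12\pm c/\sqrt3$. If $\gamma>1/2$, then every limit point of $F_n$ has full support.

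The closest earlier work concerns gradient descent with label noise, which Blanc et al. [1] showed to reduce the trace of the Hessian near a set of minimizers. Li, Wang and Arora [6] derived the limiting motion, in distribution as a constant step size tends to zero, along a non-degenerate finite-dimensional manifold of minimizers. For a diffusion model of a quadratically parametrized regression, Pillaud-Vivien, Reygner and Flammarion [11] showed that the Itô correction in logarithmic coordinates acts as a linear penalty. The same mechanism operates here, with the noise supplied by the data.

Those theorems do not apply to PR. The set $\mathbb F_*$ is typically infinite-dimensional, the inverse problem may be ill-posed, and the limit is often singular with respect to every iterate. Our main theorem concerns the last iterate of the discrete algorithm, holds almost surely, and has no non-degeneracy assumption. We note that, for finite $\Theta$, the update (1.1) also appears as the lottery model of ecology [2] and as the Soft-Bayes prediction algorithm [10].

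## 2. Martingale and averaging inequalities

We use three known tools. The first two are due to Freedman [5] and to Robbins and Siegmund [12].

**Theorem 2.1** (Freedman). *Let $M_n$ be a martingale with $M_0=0$, increments bounded by $R$ in absolute value, and predictable quadratic variation $W_n$. For $y,t>0$,*

$$\Pr\{|M_n|\ge2\sqrt{yt}+4Rt,\ W_n\le y\}\le2e^{-t}.$$

**Theorem 2.2** (Robbins-Siegmund). *Let $M_n,\zeta_n\ge0$ be adapted to $\mathscr A_n$, with $\mathsf E(M_{n+1}|\mathscr A_n)\le M_n-\zeta_n+\xi_n$ for summable constants $\xi_n\ge0$. Then, a.s., $M_n$ has a finite limit and $\sum_n\zeta_n<\infty$.*

The third is the device of Shamir and Zhang [13] for passing from long averages to short ones. For fixed $N$, write

$$\langle x\rangle_j=\sum_{i=j}^{N-1}w_{i+1}x_i\Big/\sum_{i=j}^{N-1}w_{i+1}.$$

**Lemma 2.3.** *Let $j_0\le j_1<N$, and suppose that all ratios of $w_{j_0+1},\ldots,w_N$ are at most $C$. If $\langle x\rangle_j\le x_j+e_j$ with $e_j\ge0$ for $j_0\le j<j_1$, then*

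$$\langle x\rangle_{j_1}\le\langle x\rangle_{j_0}+C\sum_{j=j_0}^{j_1-1}\frac{e_j}{N-j-1}.$$

*Proof.* Sum the identity $\langle x\rangle_{j+1}-\langle x\rangle_j=w_{j+1}(\langle x\rangle_j-x_j)/\sum_{i=j+1}^{N-1}w_{i+1}$. □

## 3. Least informative Kullback-Leibler minimizers

Write $Pg=\int gm\,d\nu$. The following conditions are assumed throughout.

**A1.** $\Theta\subset\mathbb R^d$ is compact. There are $c_0,d_0>0$ such that every ball of radius $\eta\le1$ centered in $\Theta$ has $F_0$-probability at least $c_0\eta^{d_0}$.

**A2.** $K(m,m_{F_0})<\infty$. There is an open set $U\supset\Theta$ such that, for $m$-almost every $x$, the map $\theta\mapsto p(x|\theta)$ extends to a positive $C^\infty$ function on $U$. For each integer $s\ge0$, all moments under $m$ of

$$L_s(x)=\max_{|\alpha|\le s}\ \sup_{\theta,\theta'\in U}\frac{|\partial_\theta^\alpha p(x|\theta)|}{p(x|\theta')}$$

are finite.

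Condition A1 holds if $F_0$ has finite support $\Theta$, or if $\Theta$ is a convex body on which $F_0$ is bounded below by a positive multiple of Lebesgue measure. The moment condition in A2 holds for smooth positive kernels on a finite $\mathcal X$ and for Student-$t$ location-scale kernels. It also holds for Normal location kernels, and for Poisson kernels with $\Theta\subset(0,\infty)$, when $m$ has all exponential moments.

By dominated convergence, $K(m,m_\Phi)$ is weakly continuous on the compact set $\mathbb F$. Its set of minimizers $\mathbb F_*$ is thus non-empty and compact. By strict concavity of the logarithm, all minimizers give the same mixture $m_*$, up to $m$-null sets. The function $h$ in (1.2) is continuous, so $I$ attains its minimum $I_*$ on $\mathbb F_*$. We call $\Phi\in\mathbb F_*$ *least informative* if $I(\Phi)=I_*$.

When $\mathcal X$ is finite, these distributions can be described by duality. Let $\mathbb V$ be the space of functions on $\Theta$ spanned by $1$ and the $p(x|\cdot)$ with $m(x)>0$. For $v\in\mathbb V$, the integral $\int v\,d\Phi$ has the same value for all $\Phi\in\mathbb F_*$, which we denote by $\Lambda(v)$.

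**Lemma 3.1.** *If $\mathcal X$ is finite, then at least one of the following holds.*

(a) *There is a non-zero $v\in\mathbb V$ with $v\ge0$ and $\Lambda(v)=0$. In this case every $\Phi\in\mathbb F_*$ is concentrated on $\{v=0\}$.*

(b) *There is $v\in\mathbb V$ with $v\le h$ and $\Lambda(v)=I_*$. In this case $\Phi\in\mathbb F_*$ is least informative iff it is concentrated on $\{h=v\}$.*

*Proof.* The vectors $M(\Phi)=(m_\Phi(x):m(x)>0)$ form a compact convex set, and $M$ maps $\mathbb F_*$ to a single point $M_*$. If $M_*$ is on the relative boundary, take a non-negative affine function $A$ on this set that vanishes at $M_*$ but not identically. Otherwise, the convex function $y\mapsto\min\{I(\Phi):M(\Phi)=y\}$ has an affine minorant $A$ with $A(M_*)=I_*$. Then $v(\theta)=A(M(\delta_\theta))$ satisfies (a) or (b), respectively. □

## 4. Selection and cumulative risk

### 4.1. Preliminaries

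The lemmas of this subsection are proved in the Appendix. From now on we also assume:

**A3.** $w_n\asymp n^{-\gamma}$ for some $\gamma\in(0,1]$, and $w_{n+1}/w_n=1+O(1/n)$.

Put $b_n=\sum_{i=1}^nw_i^2$ and $L=L_0$. Define

$$r_\theta=p(\cdot|\theta)/m_*,\qquad r_\Phi=m_\Phi/m_*,\qquad r_n=r_{F_n}.$$

Any ratio of two mixtures takes values in $[1/L,L]$. The excess divergence is

$$\kappa(\Phi)=K(m,m_\Phi)-K(m,m_*)=-P\log r_\Phi,$$

and we write $K_n^*=\kappa(F_n)$. With $\varphi(t)=t-1-\log t\ge0$, set

$$D(\Psi,\Phi):=P(r_\Phi/r_\Psi)-1=\kappa(\Psi)-\kappa(\Phi)+P\varphi(r_\Phi/r_\Psi). \tag{4.1}$$

For every $\Phi\in\mathbb F_*$, the quantity $D(F_n,\Phi)$ equals $D_n:=P(1/r_n)-1$, and $D_n\ge K_n^*$. Finally, $\log(dF_n/dF_0)$ has the version

$$\ell_n(\theta)=\sum_{i=0}^{n-1}\psi_i(\theta,X_{i+1}),\qquad\psi_i(\theta,\cdot)=\log\{1+w_{i+1}(r_\theta/r_i-1)\}.$$

In the estimates below, $N$ is large, $w=w_N$, and time indices lie in $[N/4,4N]$. In this range, $w_i/w_j=1+O(|i-j|/N)$. We write $Y\prec Z$ if, almost surely, for each $\varepsilon>0$ we have $Y\le N^\varepsilon Z$ for all large $N$, simultaneously for all the time indices and mixing distributions involved. We write $O_\prec(Z)$ for a term whose absolute value is $\prec Z$. The total variation norm is $\|\cdot\|$, and $C$ denotes a non-random constant that may change from line to line.

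**Lemma 4.1.** (a) *For each fixed $s\ge0$,*

$$P\{L^s(r_\Phi-r_\Psi)^2\}+|D(\Psi,\Phi)|\prec\kappa(\Phi)+\kappa(\Psi)+N^{-1}.$$

(b) *$\kappa(\Psi)\le2\kappa(\Phi)+CK(\Phi,\Psi)$ for all $\Phi,\Psi\in\mathbb F$.*

(c) *$\max_\Theta\ell_n=O(\log n)$ a.s.*

The next lemma shows where $I$ comes from. Its uniformity in $\Phi$ is essential, since we will take $\Phi=F_n$.

**Lemma 4.2.** *For $j<n$ and $\Phi\in\mathbb F$, put $k=n-j$ and $\sigma^2=w+\kappa(\Phi)+\max_{j\le i<n}K_i^*$. Then*

$$\int(\ell_n-\ell_j)\,d\Phi=\sum_{i=j}^{n-1}\Big\{w_{i+1}D(F_i,\Phi)-\frac{w_{i+1}^2}2I(\Phi)\Big\}+O_\prec\big(w+w\sigma\sqrt k+w^2\sigma k\big).$$

The left-hand side has a known sign for two choices of $\Phi$:

$$\int(\ell_n-\ell_j)\,dF_j=-K(F_j,F_n)\le0,\qquad\int(\ell_n-\ell_j)\,dF_n=K(F_n,F_j)\ge0. \tag{4.2}$$

The first of these leads to a preliminary rate.

**Lemma 4.3.** *If $\gamma\le1/2$, then $K_n^*\prec w$ and $\|F_n-F_j\|^2\prec w+w^2|n-j|$.*

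Lemma 4.2 suggests that PR descends the penalized criterion $\kappa+wI/2$. The difficulty is that the random fluctuations of $K_n^*$ are as large as the penalty. We separate them out by averaging over blocks that are much longer than $w^{-1}$, but much shorter than the time $w^{-2}$ that $F_n$ needs to move. Let

$$q=\lceil w^{-3/2}\rceil,\qquad k_1=\lceil w^{-7/4}\rceil,\qquad\bar F_t=\frac1q\sum_{i=t}^{t+q-1}F_i,\qquad\bar r_t=r_{\bar F_t}.$$

Define the divergence of the block average, the variance within the block, and the penalty by

$$\bar K_t=\kappa(\bar F_t),\qquad V_t=\frac1q\sum_{i=t}^{t+q-1}P(r_i/\bar r_t-1)^2,\qquad J_t=\tfrac12w_{t+1}I(F_t).$$

**Lemma 4.4.** *If $\gamma<1/2$, then for $N/2\le j\le N-k_1$,*

(a) $\langle V\rangle_j\ge\langle J\rangle_j+O_\prec(w^{5/4})$;

(b) $\langle K^*\rangle_j=\langle\bar K+V/2\rangle_j+O_\prec(w^{5/4})$;

(c) $\langle\bar K+V\rangle_j\le\langle D\rangle_j+O_\prec(w^{5/4})$;

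(d) $\langle\bar K+V\rangle_j\le\bar K_j+J_j+Cw(N-j)/N+O_\prec(w^{5/4})$.

By *dyadic summation* we mean applying an estimate for the interval from $\lceil N/2\rceil$ to $N$, then applying it with $\lceil N/2\rceil$ in place of $N$, and so on, and adding the results. The initial steps, before the estimate takes effect, contribute $O(1)$ a.s. If $\gamma<1/2$, then $b_N\asymp Nw^2\asymp N^{1-2\gamma}$, so errors $o(Nw^2)$ add up to $o(b_N)$.

### 4.2. Main results

**Theorem 4.5.** *Under A1–A3 with $\gamma<1/2$, almost surely $K_n^*\to0$ and $I(F_n)\to I_*$. Hence every weak limit point of $F_n$ is a least informative KL minimizer.*

*Proof.* Lemma 4.3 gives $K_n^*\to0$. All limit points of $F_n$ therefore lie in $\mathbb F_*$, and

$$\liminf_nI(F_n)\ge I_*. \tag{4.3}$$

We first determine the long averages of $D_i$. For $\Phi\in\mathbb F_*$ we have $\sigma^2\prec w$ in Lemma 4.2, so the error over $\lfloor N/2\rfloor$ steps is $o(Nw^2)$. Dyadic summation gives, uniformly over $\Phi\in\mathbb F_*$,

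$$\int\ell_N\,d\Phi=\sum_{i=0}^{N-1}w_{i+1}D_i-\tfrac12b_NI(\Phi)+o(b_N). \tag{4.4}$$

Take $\Phi$ least informative. By Lemma 4.1(c), the left-hand side is at most $o(b_N)$, so the sum in (4.4) is at most $\{I_*/2+o(1)\}b_N$. On the other hand, Lemma 4.4(a,c) gives $\langle D\rangle_j\ge\langle J\rangle_j-o(w)$ for $j=\lceil N/2\rceil$. With (4.3) and dyadic summation, this is the matching lower bound. Thus

$$\sum_{i=0}^{N-1}w_{i+1}D_i=\{I_*/2+o(1)\}\,b_N. \tag{4.5}$$

Fix $\eta\in(0,1/2)$ and let $j_0=N-\lfloor\eta N\rfloor$. Subtracting (4.5) at $j_0$ from (4.5) at $N$ yields

$$\langle D\rangle_{j_0}\le w\{I_*/2+C\eta+o(1)\}, \tag{4.6}$$

with $C$ independent of $\eta$.

Next we pass to the last iterate. Put $x_i=\bar K_i+J_i$. By Lemma 4.4(a,c), the bound (4.6) also holds for $\langle x\rangle_{j_0}$. By Lemma 4.4(a,d),

$$\langle x\rangle_j\le x_j+Cw(N-j)/N+O_\prec(w^{5/4}),\qquad j_0\le j\le N-k_1.$$

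Apply Lemma 2.3. The two error terms contribute at most $C\eta w$ and $O_\prec(w^{5/4}\log N)=o(w)$, so

$$\langle J\rangle_{N-k_1}\le\langle x\rangle_{N-k_1}\le w\{I_*/2+C\eta+o(1)\}.$$

For $N-k_1\le i<N$, we have $w_{i+1}/w\to1$ uniformly, and $\|F_i-F_N\|\prec w^{1/8}$ by Lemma 4.3. Since $h$ is bounded, $\langle J\rangle_{N-k_1}=w\{I(F_N)/2+o(1)\}$. Therefore $\limsup_NI(F_N)\le I_*+2C\eta$. Letting $\eta\downarrow0$ and recalling (4.3) completes the proof. □

**Corollary 4.6.** *Under the conditions of Theorem 4.5, if the least informative minimizer $F_*$ is unique, then $F_n\to F_*$ weakly a.s.*

The limit is the same for all initial guesses and weights that satisfy these conditions.

For square-summable weights, the argument for Lemma 4.4 of MT shows that $\sum_iw_iK_{i-1}^*$ and $K(\Phi,F_n)$ stay bounded if $\Phi\in\mathbb F_*$ and $K(\Phi,F_0)<\infty$. For slower weights we can find the growth of both quantities. Part (a) below is of interest in identifiable models as well.

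**Theorem 4.7.** *Under A1–A3 with $\gamma<1/2$, the following hold almost surely.*

(a) $b_n^{-1}\sum_{i=1}^nw_iK_{i-1}^*\to I_*/4$.

(b) *$b_n^{-1}K(\Phi,F_n)\to\{I(\Phi)-I_*\}/2$ for every $\Phi\in\mathbb F_*$ with $K(\Phi,F_0)<\infty$.*

*Proof.* Let $j=\lceil N/2\rceil$ and $A=\frac12I_*(b_N-b_j)/\sum_{i=j}^{N-1}w_{i+1}$. By (4.5) and Theorem 4.5, both $\langle D\rangle_j$ and $\langle J\rangle_j$ equal $A+o(w)$. Since $\bar K_i\ge0$, Lemma 4.4(a,c) forces

$$\langle V\rangle_j=A+o(w),\qquad\langle\bar K\rangle_j=o(w).$$

Lemma 4.4(b) now gives $\langle K^*\rangle_j=A/2+o(w)$, and dyadic summation proves (a). Part (b) follows from (4.4), (4.5) and $K(\Phi,F_n)=K(\Phi,F_0)-\int\ell_n\,d\Phi$. □

### 4.3. Illustrations

In these examples $\gamma<1/2$.

**Example 4.8** (Binomial mixtures). Let $p(\cdot|\theta)$ be Binomial$(k,\theta)$ on $\Theta=[a,b]\subset(0,1)$, and let $m$ be any positive mass function on $\{0,\ldots,k\}$. Then $F_n$ converges a.s. to a non-random distribution with at most $k$ atoms.

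To see this, note that $\mathbb V$ consists of the polynomials of degree at most $k$, while $h$ has degree $2k$ and a positive leading coefficient. In case (a) of Lemma 3.1, $v$ has at most $k$ zeros. In case (b), the interior zeros of $h-v\ge0$ are multiple. Having more than $k$ distinct zeros in $[a,b]$ would therefore force

$$h(\theta)-v(\theta)=c(\theta-a)(\theta-b)\prod_{i=1}^{k-1}(\theta-\theta_i)^2,\qquad c>0,$$

which takes negative values in $(a,b)$. In either case, all least informative minimizers live on one set of at most $k$ points. They share their first $k$ moments, so they coincide, and Corollary 4.6 applies.

In the example of Section 1, $k=2$ and $m(0)=m(2)$. With $y=\theta(1-\theta)$,

$$h(\theta)=\frac{1-4y+2y^2}{m(0)}+\frac{4y^2}{m(1)}-1.$$

This is strictly convex in $y$, and membership in $\mathbb F_*$ fixes exactly the means of $\theta$ and $y$. By Jensen's inequality, $y$ is constant under $F_*$. Hence $F_*$ puts mass $1/2$ at each of $\frac12\pm c/\sqrt3$.

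**Example 4.9** (Latent classes). Let $\mathcal X=\{-1,1\}^2$ and $\theta=(s,t)\in[-\tau,\tau]^2$, with $\tau<1$. Take

$$p(x|\theta)=\tfrac14(1+sx_1)(1+tx_2),\qquad m(x)=\tfrac14(1+\rho x_1x_2),\qquad0<\rho<\tau^2.$$

Then $\mathbb F_*$ consists of all laws under which $s$, $t$ and $st$ have means $0$, $0$ and $\rho$. Direct calculation gives

$$h(s,t)=\frac{(1+st)^2-4\rho st+(s-t)^2}{1-\rho^2}-1.$$

By Jensen's inequality, $I$ is minimized exactly when $s=t$ and $st=\rho$ almost surely. So $F_n$ converges to equal masses at $\pm(\sqrt\rho,\sqrt\rho)$, and $I_*=2\rho/(1+\rho)$. Without being given a number of classes, PR finds a two-class model. It is the same latent variable that attains Wyner's common information for this pair [15].

**Example 4.10** (Location-scale mixtures). Let $p(x|u,s)=s/[\pi\{(x-u)^2+s^2\}]$, and let $\Theta$ be a closed disc in $\{s>0\}$ with center $\theta^\circ$. Suppose that $F_0$ and the true mixing distribution are both uniform on $\Theta$. The kernel is harmonic in $(u,s)$, so $m=p(\cdot|\theta^\circ)$. Thus $h$ vanishes only at $\theta^\circ$, and $F_n\to\delta_{\theta^\circ}$ a.s. Here both $\mathbb F_*$ and the family of mixtures are infinite-dimensional.

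## 5. The threshold for selection

Square-summable weights behave quite differently. The next statement is a direct consequence of the calculations in MT.

**Proposition 5.1.** *Assume A1–A3 with $\gamma>1/2$, and let $\Phi\in\mathbb F_*$ satisfy $K(\Phi,F_0)<\infty$. Almost surely, every weak limit point $F_\infty$ of $F_n$ belongs to $\mathbb F_*$ and satisfies $\Phi\ll F_\infty$.*

*Proof.* Let $\mathscr A_n=\sigma(X_1,\ldots,X_n)$. By (A.2) below,

$$\mathsf E\{K(\Phi,F_{n+1})|\mathscr A_n\}\le K(\Phi,F_n)-w_{n+1}D_n+Cw_{n+1}^2.$$

Theorem 2.2 shows that $K(\Phi,F_n)$ is bounded and $\sum_nw_{n+1}K_n^*<\infty$. Equation (4.3) and Lemma 4.3 of MT give $\mathsf E(K_{n+1}^*|\mathscr A_n)\le K_n^*+Cw_{n+1}^2$. Hence $K_n^*$ converges, and the limit is zero because $\sum_nw_n=\infty$. Finally, $K(\Phi,F_\infty)<\infty$ by lower semi-continuity. □

For finite sample spaces, we can also settle the critical value $\gamma=1/2$.

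**Theorem 5.2.** *Assume A1–A3. Suppose that $\mathcal X$ is finite and that some $\Phi^\circ\in\mathbb F_*$ has support $\Theta$.*

(a) *If $\gamma\le1/2$, then $K_n^*\to0$ and $I(F_n)\to I_*$ a.s.*

(b) *If $\gamma>1/2$, $K(\Phi^\circ,F_0)<\infty$, and $I$ is not constant on $\mathbb F_*$, then $\liminf_nI(F_n)>I_*$ a.s.*

*Proof.* For (a), only $\gamma=1/2$ remains. Discard the points with $m(x)=0$. Then $L$ is bounded, and Lemmas 4.3 and 4.1(a) give $K_n^*\to0$ and $r_n(x)\to1$ for each $x$. Since $\sum_iw_i^4<\infty$,

$$\sum_{i=1}^nw_i^21\{X_i=x\}=b_nm(x)+O(1)\quad\text{a.s.}$$

The expansion (A.2) therefore gives, uniformly on $\Theta$,

$$\ell_n=v_n-\tfrac12b_nh+o(b_n),\qquad v_n(\theta)=\sum_{i=0}^{n-1}w_{i+1}\Big\{\frac{r_\theta(X_{i+1})}{r_i(X_{i+1})}-1\Big\}.$$

Here $v_n\in\mathbb V$, and $\Lambda(v_n)$ is the sum of $\sum_{i<n}w_{i+1}D_i\ge0$ and a martingale with increments $O(w_i)$. As $\sum_iw_i^2/b_i^2<\infty$ and $b_n\to\infty$, this martingale is $o(b_n)$ a.s.

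Put $s_n=\max(\|v_n\|_\infty,b_n)$, and let $F_\infty$ be a limit point of $F_n$. Since $\mathbb V$ is finite-dimensional, there is a subsequence along which

$$F_n\to F_\infty,\qquad v_n/s_n\to v\in\mathbb V,\qquad b_n/s_n\to\beta.$$

We have $\Lambda(v)\ge0$ and $\max(\|v\|_\infty,\beta)=1$. Moreover, $\ell_n/s_n\to g:=v-\beta h/2$ uniformly. Because $\int e^{\ell_n}dF_0=1$ and $F_0$ has full support, $g\le0$. Also $F_n\{g<-\varepsilon\}\to0$ for each $\varepsilon>0$, so $F_\infty$ is concentrated on $\{g=0\}$.

If $\beta=0$, then $v\le0$ and $v\ne0$, which contradicts $\int v\,d\Phi^\circ=\Lambda(v)\ge0$. So $\beta>0$, and for every $\Phi\in\mathbb F_*$,

$$\beta I(\Phi)/2\ge\Lambda(v)=\beta I(F_\infty)/2.$$

This proves (a).

For (b), the existence of $\Phi^\circ$ excludes case (a) of Lemma 3.1, so we may take $v$ as in case (b). By Proposition 5.1, each limit point $F_\infty$ lies in $\mathbb F_*$ and has support $\Theta$. If $I(F_\infty)=I_*$, then $h=v$ on $\Theta$, and $I$ would be constant on $\mathbb F_*$. Since $\liminf_nI(F_n)$ is attained at a limit point, the claim follows. □

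Our last example shows that Theorem 4.5 itself cannot be extended to $\gamma=1/2$.

**Example 5.3.** Let $p(\cdot|\theta)=(\theta_1,\theta_2,1-\theta_1-\theta_2)$ and $m=(\frac12,\frac12,0)$. Let $\Theta$ consist of the points $\theta^+=(\frac34,\frac14)$ and $\theta^-=(\frac14,\frac34)$ and the segment $S=\{(t,t):\frac14\le t\le\frac12\}$. Let $F_0$ give mass $1/3$ to each of these three parts, uniformly on $S$. Then A1–A2 hold, and the unique least informative minimizer is the point mass at $\theta^\circ=(\frac12,\frac12)$.

The kernel is affine in $\theta$, and likelihood ratios on $\Theta$ lie in $[1/3,3]$ at the two observable outcomes. So (A.2) gives, with an absolute constant $C$,

$$\ell_n(\theta^\circ)\le\tfrac12\{\ell_n(\theta^+)+\ell_n(\theta^-)\}+Cb_n\le\log3+Cb_n.$$

With $a_n=\sum_{i=1}^nw_i$, differentiation along $S$ gives $\ell_n(t,t)\le\ell_n(\theta^\circ)-(\frac12-t)a_n/3$. Hence $F_n(S)=O(e^{Cb_n}/a_n)$. If $w_n=c(n+1)^{-1/2}$ and $Cc^2<1/2$, this tends to zero. By Lemma 4.3, $F_n\to\frac12(\delta_{\theta^+}+\delta_{\theta^-})$ a.s., and this limit is not least informative.

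## 6. Discussion

The weights in PR are usually chosen with the speed of convergence in mind. In a non-identifiable model they also affect what is being estimated. With $\gamma>1/2$, PR keeps the support of any KL minimizer at finite divergence from the initial guess. With $\gamma<1/2$, it solves a linear program, explaining the data by a latent variable that carries as little $\chi^2$-information as possible. Sharp modes in $F_n$ may then reflect this preference, and need not indicate subpopulations.

Several questions remain. We have no general rate for $F_n$ itself, and we do not describe how ties among least informative minimizers are resolved. At $\gamma=1/2$, Example 5.3 shows that the local behavior of $F_0$ can outweigh $I$ when no minimizer has full support. A general selection rule in that case would have to account for both.

## Appendix A: Proofs

*Proof of Lemma 4.1.* The derivative of $\kappa$ at a minimizer, in the direction of $\delta_\theta$, is $1-Pr_\theta$. Hence $0\le1-Pr_\theta\le1$, and

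$$\kappa(\Phi)=\lambda(\Phi)+P\varphi(r_\Phi),\qquad\lambda(\Phi)=\int(1-Pr_\theta)\,d\Phi\ge0.$$

For $t\in[1/L,L]$,

$$(t-1)^2/(2L^2)\le\varphi(t)\le L^2(t-1)^2/2. \tag{A.1}$$

Splitting according to whether $L\le N^\varepsilon$ gives

$$P\{L^s(r_\Phi-1)^2\}\le2N^{(s+2)\varepsilon}\kappa(\Phi)+P(L^{s+2}1\{L>N^\varepsilon\}).$$

The last term is $O(N^{-1})$ by A2. This bounds the first term in (a). The second is then bounded using (4.1) and $\varphi(r_\Phi/r_\Psi)\le L^4(r_\Phi-r_\Psi)^2$.

For (b), (A.1) and $\varphi'(t)=(t-1)/t$ imply that $\sqrt\varphi$ is $L^2$-Lipschitz on $[1/L,L]$. As $|r_\Phi-r_\Psi|\le L\|\Phi-\Psi\|$,

$$P\varphi(r_\Psi)\le2P\varphi(r_\Phi)+2P(L^6)\|\Phi-\Psi\|^2.$$

Also $\lambda(\Psi)\le2\lambda(\Phi)+2\int(\sqrt{d\Phi}-\sqrt{d\Psi})^2$. The squared total variation and Hellinger distances are both at most $2K(\Phi,\Psi)$, which proves (b).

For (c), each first partial derivative of $\ell_n$ is bounded on $U$ by $\sum_{i\le n}L_1(X_i)^2$, which is $O(n)$ a.s. So $\ell_n\ge\max_\Theta\ell_n-O(1)$ on a ball of radius $1/n$ about a maximizer. Now use $\int e^{\ell_n}dF_0=1$ and A1. □

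*Proof of Lemma 4.2.* Let $u=r_\theta/r_i-1$. Then $|u|\le L$, and $1+tu\ge1/L$ for $t\in[0,1]$. Taylor's theorem gives

$$|\psi_i-w_{i+1}u|\le w_{i+1}^2L^4,\qquad|\psi_i-w_{i+1}u+\tfrac12w_{i+1}^2u^2|\le w_{i+1}^3L^6. \tag{A.2}$$

Also $|u^2-(r_\theta-1)^2|\le2L^2|r_i-1|$. Set $Z_i^\Phi(x)=\int\psi_i(\theta,x)\,d\Phi(\theta)$. Since $\int u\,d\Phi=(r_\Phi-r_i)/r_i$, Lemma 4.1(a) yields

$$PZ_i^\Phi=w_{i+1}D(F_i,\Phi)-\tfrac12w_{i+1}^2I(\Phi)+O_\prec(w^2\sigma),$$

$$P(Z_i^\Phi)^2\prec w^2\sigma^2,\qquad|Z_i^\Phi|\le CwL^4.$$

It remains to prove that, uniformly in $j$, $n$ and $\Phi$,

$$\sum_{i=j}^{n-1}\{Z_i^\Phi(X_{i+1})-PZ_i^\Phi\}=O_\prec(w+w\sigma\sqrt k). \tag{A.3}$$

Fix $\varepsilon\in(0,1)$ and an integer $s>2d/\varepsilon$. Partition $\Theta$ into $O(N^{2d/s})$ sets $A_l$ of diameter at most $N^{-2/s}$, and choose $\theta_l\in A_l$. Classify each $\Phi$ by its local moments

$$\int_{A_l}(\theta-\theta_l)^\alpha\,d\Phi,\qquad|\alpha|<s,$$

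rounded to multiples of $N^{-3}$. Choosing one member of each class gives a non-random set $\mathbb G_N$ with $\log|\mathbb G_N|\le N^\varepsilon$ for large $N$.

The $\theta$-derivatives of $\psi_i$ of order at most $s$ are bounded on $U$ by $CL_s^{2s}$. If $\Phi'$ represents $\Phi$, then Taylor expansion about the points $\theta_l$ gives

$$|Z_i^\Phi-Z_i^{\Phi'}|+|r_\Phi-r_{\Phi'}|\le CN^{-2}L_s^{2s}.$$

Replacing $\Phi$ by $\Phi'$ thus changes $\sigma^2$ by $O(N^{-2})$. By the strong law, it changes the sum in (A.3) by $O(N^{-1})=O(w)$. So it suffices to consider $\Phi\in\mathbb G_N$.

By A2 and the Borel-Cantelli lemma, $\max_{i\le4N}L(X_i)\le N^\varepsilon$ for all large $N$, a.s. Also $P(|Z_i^\Phi|1\{L>N^\varepsilon\})=O(N^{-2})$. We may therefore replace $Z_i^\Phi$ by $Z_i^\Phi1\{L\le N^\varepsilon\}$. The sum in (A.3) is then a martingale with increments bounded by $R=CwN^{4\varepsilon}$. Its predictable variation $W$ satisfies $W\le4NR^2$ and $W\prec w^2\sigma^2k$.

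Apply Theorem 2.1 with $t=2N^\varepsilon$, and take a union bound over $\Phi\in\mathbb G_N$, $j$, $n$ and $y\in\{R^2,2R^2,\ldots,4NR^2\}$. The failure probabilities are summable in $N$. Hence, a.s. for large $N$, all these sums are bounded in absolute value by

$$2\sqrt{(W+R^2)t}+4Rt\le CN^{5\varepsilon}(w+w\sigma\sqrt k).$$

Since $\varepsilon$ is arbitrary, (A.3) follows. □

*Proof of Lemma 4.3.* The function $\kappa$ is bounded, and $Nw^2$ is bounded away from zero. Apply Lemma 4.2 with $\Phi\in\mathbb F_*$. Dyadic summation and Lemma 4.1(c) give $\sum_{i<N}w_{i+1}D_i\prec Nw^2$. As $D_i\ge K_i^*\ge0$,

$$\langle K^*\rangle_{\lceil N/2\rceil}\prec w. \tag{A.4}$$

Suppose that $K_N^*\prec N^{-\beta}$ for some $\beta\in[0,\gamma]$. This is true for $\beta=0$. The same bound then holds throughout $[N/4,4N]$. Put $\tau=N^{-\beta/2}$, and take $\Phi=F_j$ in Lemma 4.2. By (4.1) and (4.2), with $k=n-j$,

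$$K(F_j,F_n)+\sum_{i=j}^{n-1}w_{i+1}(K_i^*-K_j^*)\prec w+w\tau\sqrt k+w^2k. \tag{A.5}$$

Let $k_0=\lceil1/w\rceil$ and $n=N$. For $N/2\le j\le N-k_0$, dividing (A.5) by the sum of the weights gives

$$\langle K^*\rangle_j-K_j^*\prec\tau\sqrt w.$$

Lemma 2.3 and (A.4) imply $\langle K^*\rangle_{N-k_0}\prec\tau\sqrt w$. So the index $j$ that minimizes $K_j^*$ on $[N-k_0,N)$ satisfies $K_j^*\prec\tau\sqrt w$. For this $j$, (A.5) gives $K(F_j,F_N)\prec\tau\sqrt w$. By Lemma 4.1(b),

$$K_N^*\prec\tau\sqrt w\asymp N^{-(\beta+\gamma)/2}.$$

Finitely many repetitions bring $\beta$ arbitrarily close to $\gamma$, so $K_N^*\prec w$. Now (A.5) with $\beta=\gamma$ gives $K(F_j,F_n)\prec w+w^2k$, and Pinsker's inequality proves the second claim. □

*Proof of Lemma 4.4.* We begin with three observations.

First, $K_i^*$, $\bar K_t$, $D_i$ and $D(F_i,F_n)$ are all $O_\prec(w)$, by Lemmas 4.3 and 4.1(a) and convexity of $\kappa$. When $\Phi$ is an iterate, the error in Lemma 4.2 is therefore

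$$O_\prec(w+w^{3/2}\sqrt k+w^{5/2}k)=O_\prec\big(w^{9/4}(k+q)\big). \tag{A.6}$$

Second, suppose that $x_i=O_\prec(w)$, $N-j\ge k_1$ and $0\le u\le q$. Then

$$\langle x_{\cdot+u}\rangle_j=\langle x\rangle_j+O_\prec(w^{5/4}),\qquad\langle x\rangle_{j+u}=\langle x\rangle_j+O_\prec(w^{5/4}). \tag{A.7}$$

Indeed, the terms gained or lost carry a fraction $O(q/k_1)=O(w^{1/4})$ of the total weight, and a shift changes each remaining weight by a factor $1+O(q/N)$.

Third, fix $t\in[N/2,N]$, and let $i,n$ range over the block $\{t,\ldots,t+q-1\}$. Put

$$z_i=r_i/\bar r_t-1,\qquad\bar y_t=\frac1q\sum_i\frac1{r_i},$$

so that $\sum_iz_i=0$. Lemma 4.3 gives $\|F_i-F_n\|\prec w^{1/4}$. By Lemma 4.1(a), for every fixed $s$,

$$P(L^s|z_i|^3)\le\|F_i-\bar F_t\|\,P\{L^{s+4}(r_i-\bar r_t)^2\}\prec w^{5/4}.$$

Since $1+z_i\in[1/L,L]$, this controls the remainders in the following second-order expansions:

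$$D(F_i,F_n)=K_i^*-K_n^*+\tfrac12P(z_i-z_n)^2+O_\prec(w^{5/4}), \tag{A.8}$$

$$\frac1q\sum_iK_i^*=\bar K_t+\tfrac12V_t+O_\prec(w^{5/4}), \tag{A.9}$$

$$P\log\bar y_t=\bar K_t+V_t+O_\prec(w^{5/4}). \tag{A.10}$$

For (A.8), expand $\varphi\{(1+z_n)/(1+z_i)\}$ in (4.1). For (A.9), expand $-\log(1+z_i)$. For (A.10), note that $\bar r_t\bar y_t=1+A$, where $A=q^{-1}\sum_iz_i^2/(1+z_i)\ge0$, and that $|\log(1+A)-A|\le A^2\le L^3q^{-1}\sum_i|z_i|^3$.

*Part (a).* Apply Lemma 4.2 from time $t$ to a time $n$ in the same block, with $\Phi=F_n$. By (4.2), the left-hand side is non-negative. Within the block, $w_{i+1}/w_{t+1}=1+O(w^{1/2})$ and $I(F_n)=I(F_t)+O_\prec(w^{1/4})$. Using (A.6) and dividing by $w_{t+1}$, we get

$$\sum_{i=t}^{n-1}D(F_i,F_n)\ge(n-t)J_t+O_\prec(qw^{5/4}).$$

Sum over $n$, insert (A.8), and use $\sum_{i<n}P(z_i-z_n)^2=q^2V_t$. After division by $q^2/2$,

$$V_t+\frac2{q^2}\sum_{0\le u<u'<q}(K_{t+u}^*-K_{t+u'}^*)\ge J_t+O_\prec(w^{5/4}).$$

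Now apply $\langle\cdot\rangle_j$ in the variable $t$. By (A.7), the second term on the left contributes $O_\prec(w^{5/4})$, and (a) follows.

*Part (b).* Apply $\langle\cdot\rangle_j$ to (A.9) and use (A.7).

*Part (c).* We have $q^{-1}\sum_{u=0}^{q-1}D_{t+u}=P\bar y_t-1\ge P\log\bar y_t$. Apply $\langle\cdot\rangle_j$, and use (A.7) and (A.10).

*Part (d).* For $0\le u<q$, apply Lemma 4.2 from time $j+u$ to time $N$, with $\Phi=F_{j+u}$. By (4.2), the left-hand side is non-positive. For large $N$ the interval is longer than $q$. Its weights are $w_{j+1}+O(w(N-j)/N)$, and $I(F_{j+u})=I(F_j)+O_\prec(w^{1/4})$. Since $I$ is bounded, (A.6) gives

$$\langle D(F_\cdot,F_{j+u})\rangle_{j+u}\le J_j+Cw(N-j)/N+O_\prec(w^{5/4}).$$

By (A.7), the left-hand side may be replaced by $\langle D(F_{\cdot+u'},F_{j+u})\rangle_j$ for any $0\le u'<q$. Averaging over $u$ and $u'$, we obtain

$$\langle P(\bar r_j\bar y_\cdot)-1\rangle_j\le J_j+Cw(N-j)/N+O_\prec(w^{5/4}).$$

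Finally, by (A.10),

$$P(\bar r_j\bar y_t)-1\ge P\log\bar r_j+P\log\bar y_t=\bar K_t+V_t-\bar K_j+O_\prec(w^{5/4}).$$

The last two displays prove (d). □

## References

[1] Blanc, G., Gupta, N., Valiant, G. and Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. In *Conference on Learning Theory*.

[2] Chesson, P. L. and Warner, R. R. (1981). Environmental variability promotes coexistence in lottery competitive systems. *Amer. Natur.* **117** 923–943.

[3] Dixit, V. and Martin, R. (2021). Revisiting consistency of a recursive estimator of mixing distributions. arXiv:2110.02465.

[4] Fortini, S. and Petrone, S. (2020). Quasi-Bayes properties of a procedure for sequential learning in mixture models. *J. R. Stat. Soc. Ser. B* **82** 1087–1114.

[5] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

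[6] Li, Z., Wang, T. and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. In *International Conference on Learning Representations*. arXiv:2110.06914.

[7] Martin, R. (2012). Convergence rate for predictive recursion estimation of finite mixtures. *Statist. Probab. Lett.* **82** 378–384.

[8] Martin, R. and Tokdar, S. T. (2009). Asymptotic properties of predictive recursion: Robustness and rate of convergence. *Electron. J. Stat.* **3** 1455–1472.

[9] Newton, M. A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā Ser. A* **64** 306–322.

[10] Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*.

[11] Pillaud-Vivien, L., Reygner, J. and Flammarion, N. (2022). Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. In *Conference on Learning Theory*. arXiv:2206.09841.

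[12] Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* 233–257. Academic Press, New York.

[13] Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*.

[14] Tokdar, S. T., Martin, R. and Ghosh, J. K. (2009). Consistency of a recursive estimate of mixing distributions. *Ann. Statist.* **37** 2502–2522.

[15] Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.
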